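\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\Hs}{\mathcal H}
\newcommand{\F}{\mathcal F_\beta}
\newcommand{\G}{\mathcal G}
\newcommand{\bt}{\mathbf t}
\newcommand{\bl}{\mathbf l}
\newcommand{\bias}{\operatorname{bias}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\bf The Limits of Bias Reduction in Nonparametric Functional Data Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the conditional bias of a linear smoother can be reduced when the covariate is a Gaussian process or a related random curve. Let the curves have regularity $\alpha$, so that the smallest usable bandwidth is of order $h_n=(\log n)^{-\alpha}$, and let the regression functional have H\"older smoothness $\beta>1$. At almost every curve, the smallest possible worst case conditional bias has the exact order $h_n^\theta$, where $\theta=(2\alpha\beta+1)/(2\alpha+1)$ lies strictly between $1$ and $\beta$. For Brownian motion and two derivatives this is $h_n^{3/2}$, in the $L^2$ norm as well as in the supremum norm. The bound is attained by extrapolating in a growing number of regularisation parameters. It is also the optimal length of confidence intervals that are valid given the covariates, or that use their law only through small ball probabilities. Unconditional procedures can reach $h_n^\beta$, in a Hilbert space even when the design density is unknown. Hence, unlike in finite dimensions, conditioning on the covariates changes the optimal rate.
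\end{abstract}

\section{Introduction}

Inference with a nonparametric smoother requires control of its bias. For covariates in $\mathbb R^d$ with a positive density this problem is well understood. If the regression function has smoothness $\beta$, a local polynomial estimator with bandwidth $h$ has bias $O(h^\beta)$, uniformly over the smoothness class and conditionally on the covariates \cite{Tsy}. Adding the worst case conditional bias to the margin of error gives confidence intervals that are valid for every design and whose length has the optimal order, see \cite{Don,AK}.

The order of the bias can also be improved after a first smoothing step. One may smooth the residuals again \cite{SM}, combine estimators with different bandwidths \cite{SS}, or regress the estimates on a power of the bandwidth and keep the intercept \cite{Cheng}. All these corrections produce linear smoothers.

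For functional covariates the usual kernel estimator has a bias of order $h$ \cite{FV,FMV}, which obstructs the construction of confidence regions. Birke and Greger \cite{BG} extend the method of \cite{Cheng} to several regularisation parameters and reduce this bias to order $h^2$. Their hypothesis is that $s\mapsto E[r(\X)\mid\|\X-\chi\|=s]$ is twice differentiable at zero. This is a joint condition on the regression functional $r$ and the design. It leaves open how much bias reduction the smoothness of $r$ itself can provide.

Existing results do not settle this question. Lower bounds in terms of small ball probabilities go back to \cite{Mas}, and optimal rates for H\"older exponents up to one are given in \cite{CR,Mei}. Local linear estimators are studied in \cite{BEM,FN}. The conditional bias bound of \cite{FN} holds for a fixed $r$ and retains a first order term, which depends on the tail of the gradient. The local polynomial estimator of \cite{JKMP} reaches polynomial rates for infinitely smooth functionals and exponentially decaying eigenvalues, but for finite smoothness its bias bound contains a power of the projection dimension. The results of \cite{AMP,Liu} concern integrated risk.

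We answer the question for a class of designs that contains Brownian motion, fractional Brownian motion and diffusions with bounded drift. Let $h_n=(\log n)^{-\alpha}$, where $\alpha$ is the regularity of the curves. Three different orders occur at a typical curve:
\begin{itemize}
\item Smoothers whose absolute weights have a bounded sum, such as those of \cite{BG}, have worst case bias at least of order $h_n$, however large $\beta$ is.
\item The best worst case conditional bias of any linear smoother is of order $h_n^{(2\alpha\beta+1)/(2\alpha+1)}$. This is the main result. It also gives the conditional minimax risk and the optimal length of conditionally valid confidence intervals.
\item If the error is averaged over the covariates and enough is known about their law, the minimax rate is $h_n^\beta$.
\end{itemize}
The second order results from a conflict. Removing the linear part of the bias requires large weights of both signs. But the observed curves are at mutual distance at least of order $h_n$, so a smooth functional can be changed by about $h_n^\beta$ at each of them separately, and large weights amplify these changes. That conditioning on an ancillary design can be costly is known in other models \cite{Brown,RR}. To our knowledge, neither its effect on the rate in functional regression nor the above exponent has been identified before.

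Section \ref{se:general} describes the extrapolation method. Section \ref{se:fda} states the results on bias, confidence intervals and unconditional rates, and Section \ref{se:ex} specialises them to Brownian motion. The proofs for Section \ref{se:fda} are in the appendix.

\section{A general method for extrapolation}\label{se:general}

As in \cite{BG}, consider a pilot estimator whose expectation $F(\bt)$ depends on regularisation parameters $\bt=(t_1,\ldots,t_J)$, and suppose that $F(\mathbf 0)$ is close to the target. In our application there is one parameter for each band of frequencies. The data allow the $l$th parameter to be moved only by $2^{-l}$, so $F$ is available only in the box
\[
\mathcal Q=\prod_{l=1}^J[1-2^{-l},1].
\]
We estimate its Taylor coefficients at $\mathbf 1$ by finite differences and discard those that would need too large weights. The retained indices form a hyperbolic cross, as in the construction of Smolyak \cite{Smo}.

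\subsection{Definition and basic properties}

Fix an integer $k\ge1$. For $\bl=(l_1,\ldots,l_j)\in\{1,\ldots,J\}^j$ write $|\bl|=l_1+\ldots+l_j$ and $\partial_\bl=\partial_{l_1}\cdots\partial_{l_j}$. For $1\le i\le k$, interpolate $F$ in the variable $t_l$ by a polynomial of degree $k$ at the points $1-2^{-l}b/k$, $b=0,\ldots,k$, and let $d_l^iF$ be the $i$th derivative of this polynomial at $t_l=1$. Let $d_\bl$ be the product of the operators $d_l^i$ over the distinct entries $l$ of $\bl$, where $i$ is the multiplicity of $l$ and all other variables are set to $1$. Define
\begin{equation}\label{eq:G}
\G F=F(\mathbf 1)+\sum_{j=1}^k\frac{(-1)^j}{j!}\sum_{\substack{\bl\in\{1,\ldots,J\}^j\\ 2^{|\bl|}\le 2^JJ^{1-j}}}d_\bl F=\sum_{b=1}^Bg_bF(\bt_b).
\end{equation}
Every node $\bt_b$ lies in $\mathcal Q$ and has at most $k$ coordinates different from $1$.

\begin{theo}\label{th:G}
Let $\gamma>0$. With a constant $C$ depending only on $k$ and $\gamma$, the following hold.
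\begin{itemize}
\item[(a)] $\sum_b|g_b|\le C2^J$.
\item[(b)] For $F\in C^k(\mathcal Q)$, $\ |\G F|\le C\sum_{j=0}^k\sum_{\bl\in\{1,\ldots,J\}^j}\sup_{\mathcal Q}|\partial_\bl F|$.
\item[(c)] Let $\pi$ be a polynomial of degree at most $k$ with $|\partial_\bl\pi(\mathbf 1)|\le A\delta^j2^{-\gamma|\bl|}$ for all $\bl$ of length $j=1,\ldots,k$. If $\delta J^{1+\gamma}\le1$, then $|\G\pi-\pi(\mathbf 0)|\le CA\delta2^{-\gamma J}$.
\end{itemize}
\end{theo}

\noindent{\it Proof.} By scaling, the absolute coefficients of $d_l^i$ sum to at most $C2^{il}$, and those of $d_\bl$ to at most $C2^{|\bl|}$. At most $J^{j-1}$ tuples of length $j$ share a value of $|\bl|$. Summing a geometric series gives (a).

The operator $d_l^i$ annihilates polynomials in $t_l$ of degree less than $i$. Taylor's formula therefore gives $|d_l^iF|\le C\sup_{t_l}|\partial_l^iF|$. Applying this in one variable after another yields $|d_\bl F|\le C\sup_{\mathcal Q}|\partial_\bl F|$, and (b) follows.

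For (c), note that $d_\bl\pi=\partial_\bl\pi(\mathbf 1)$. Thus $\pi(\mathbf 0)-\G\pi$ consists of the Taylor terms omitted in (\ref{eq:G}). Those of order $j$ contribute at most
\[
CA\delta^jJ^{j-1}(2^JJ^{1-j})^{-\gamma}=CA\delta2^{-\gamma J}(\delta J^{1+\gamma})^{j-1}\le CA\delta2^{-\gamma J}.\qquad\Box
\]

\subsection{Choosing the number of regularisation parameters}\label{se:choice}

In the application, $T$ is a small multiple of $\log n$ and $\delta=T^{-\gamma/2}$. Each pilot estimator will have an additional conditional bias of order $T^{-\alpha\beta}$, which is multiplied by $\sum_b|g_b|$. This leads to the error
\begin{equation}\label{eq:trade}
2^JT^{-\alpha\beta}+(2^J\sqrt T)^{-\gamma}.
\end{equation}
Let $J$ be the smallest positive integer for which the second term does not exceed the first. Then either $J=1$ or $2^{J(1+\gamma)}\asymp T^{\alpha\beta-\gamma/2}$. In both cases $J=O(\log T)$, and (\ref{eq:trade}) is at most a constant times
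\begin{equation}\label{eq:bal}
T^{-\alpha\beta}+T^{-(\alpha\beta+1/2)\gamma/(1+\gamma)}.
\end{equation}

\section{Application to Functional Regression}\label{se:fda}

Let $(\E,\|\cdot\|)$ be a separable Banach space and let $(Y_i,\X_i)$, $i=1,\ldots,n$, be i.i.d.\ with
\[
Y_i=r(\X_i)+\varepsilon_i,\qquad E[\varepsilon_i|\X_i]=0,\qquad E[\varepsilon_i^2|\X_i]\le\sigma^2,
\]
for some $\sigma>0$. In the lower bounds the errors are independent of the covariates and have an arbitrary fixed law. They may even be zero. We write $P$ for the law of $\X_1$ and $L_\chi(h)=P(\|\X_1-\chi\|\le h)$ for the small ball probability.

Fix $\beta>1$ and put $k=\lceil\beta\rceil-1$. The class $\F$ consists of all $k$ times Fr\'echet differentiable $r:\E\to\mathbb R$ such that, in the norm of multilinear forms,
\[
\|D^jr(x)\|\le1\quad(0\le j\le k),\qquad \|D^kr(x)-D^kr(x')\|\le\|x-x'\|^{\beta-k}
\]
for all $x,x'\in\E$. We assume the following for some $\alpha>0$.
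\begin{itemize}
\item[$A_1$:] $P$ has a density $p$ with respect to a centred Gaussian measure $\mu$ on $\E$, and $\int(p^{1+q}+p^{-q})\,d\mu<\infty$ for some $q>0$.
\item[$A_2$:] $\mu(\|x\|\le h)\ge\exp(-C_0h^{-1/\alpha})$ for some $C_0>0$ and all $0<h\le1$.
\item[$A_3$:] $\E$ is embedded in a separable Hilbert space $\Hs$ with $\|x\|_\Hs\le\|x\|$, and the covariance operator of $\mu$ in $\Hs$ has ordered eigenvalues $\lambda_j\asymp j^{-2\alpha-1}$.
\end{itemize}
These conditions hold for fractional Brownian motion with Hurst index $\alpha$, with $\Hs=L^2[0,1]$ and with $\E=C[0,1]$ or $\E=L^s[0,1]$, $2\le s<\infty$; see \cite{LS,Bro}. By Girsanov's theorem they hold with $\alpha=1/2$ for $d\X(t)=b(t,\X(t))\,dt+dW(t)$, $\X(0)=0$, if the drift $b$ is bounded and measurable.

Throughout, we put
\[
h_n=(\log n)^{-\alpha},\qquad \theta=\frac{2\alpha\beta+1}{2\alpha+1}\in(1,\beta).
\]
The positive constants $c$ and $C$ may depend on the model and on $\chi$, but not on $n$, $r$ or the tuning parameters.

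\subsection{Bias and Variance}

A linear smoother is an estimator $\sum_iw_iY_i$ whose weights depend in an arbitrary way on $\chi$ and $\X_1,\ldots,\X_n$. Its conditional variance is at most $\sigma^2\sum_iw_i^2$, and its worst case conditional bias is
\[
\bias(w)=\sup_{r\in\F}\Big|\sum_{i=1}^nw_ir(\X_i)-r(\chi)\Big|.
\]

\begin{theo}\label{th:main}
Assume $A_1$--$A_3$. For $P$-almost every $\chi$, the following hold with probability tending to one.
\begin{itemize}
\item[(a)] There is $r^*\in\F$ with $r^*(\X_1)=\ldots=r^*(\X_n)=0$ and $r^*(\chi)\ge ch_n^\theta$.
\item[(b)] There are weights with $\bias(w)\le Ch_n^\theta$ and $\sum_iw_i^2\le n^{-1/2}$.
\end{itemize}
In particular, $ch_n^\theta\le\inf_{w\in\mathbb R^n}\bias(w)\le Ch_n^\theta$.
\end{theo}

The functionals $r^*$ and $-r^*$ generate the same data. Hence $h_n^{2\theta}$ is also the order of the conditional minimax mean squared error over all estimators, linear or not, and it does not improve in the absence of noise.

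Curves that are smoother than the sample paths, such as the Gaussian mean, form a null set and behave differently. In a Hilbert space we can give their rates as well. Let $\Pi_D$ be the projection in $\Hs$ onto the first $D$ eigenvectors $e_1,\ldots,e_D$, let $Q_D=I-\Pi_D$, and put
\[
a^*=\frac{2\alpha(2\alpha+1)}{4\alpha+1}\in\Big(\alpha,\alpha+\frac12\Big).
\]

\begin{theo}\label{th:smooth}
Assume $A_1$--$A_3$ with $\E=\Hs$. Suppose that either $\|Q_D\chi\|\asymp D^{-a}$ with $\alpha\le a<a^*$, or $\|Q_D\chi\|=O(D^{-a})$ with $a=a^*$. Then the conclusions of Theorem \ref{th:main} hold at $\chi$ with $\theta$ replaced by $\min\{\beta,a\theta/\alpha\}$.
\end{theo}

The second case contains the Cameron--Martin space of $\mu$. There the exponent is
\[
\min\Big\{\beta,\frac{4\alpha\beta+2}{4\alpha+1}\Big\},
\]
which equals $\beta$ exactly when $\beta\le2$. Thus, even at the smoothest curves, the second order is the last one that can be reached in full.

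The next result shows that large weights cannot be avoided.

\begin{prop}\label{pr:l1}
Assume $A_1$ and $A_3$, and let $\Lambda_n\ge1$ be deterministic. For $P$-almost every $\chi$, with probability tending to one, all weights with $\sum_i|w_i|\le\Lambda_n$ satisfy $\bias(w)\ge ch_n\Lambda_n^{-2\alpha}$.
\end{prop}

\begin{rem}\rm
The estimator of \cite{BG} combines a fixed number of Nadaraya--Watson estimators with fixed coefficients. Its absolute weights have a bounded sum, so its worst case bias over $\F$ is at least $ch_n$ for every choice of the base bandwidth. This does not conflict with the expansion in \cite{BG}, which concerns a fixed $r$ under a different hypothesis. To reach $h_n^\theta$, the absolute weights must sum to at least $c(\log n)^{\alpha(\beta-1)/(2\alpha+1)}$. The weights constructed in the appendix have this order.
\end{rem}

\subsection{Confidence Intervals}

Fix $\tau\in(0,1/2)$. Following \cite{Don,AK}, let $\hat w$ minimise $\bias(w)^2+\sigma^2\sum_iw_i^2$. This function is strictly convex and coercive in $w$, and jointly continuous in $w$ and the covariates. Thus $\hat w$ is unique and measurable. Define
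\[
I_n=\Big[\sum_i\hat w_iY_i\pm\Big(\bias(\hat w)+\sigma\tau^{-1/2}\Big(\sum_i\hat w_i^2\Big)^{1/2}\Big)\Big].
\]
This interval uses no information about $P$, $\mu$ or $\alpha$.

\begin{theo}\label{th:ci}
For all values of the covariates and all $r\in\F$, the interval $I_n$ contains $r(\chi)$ with conditional probability at least $1-\tau$. Under $A_1$--$A_3$ the following hold for $P$-almost every $\chi$.
\begin{itemize}
\item[(a)] The length of $I_n$ is at most $Ch_n^\theta$ with probability tending to one.
\item[(b)] Let $I_n'$ be intervals whose coverage probability is at least $1-\tau$ for all $r\in\F$, either
\begin{itemize}
\item[(i)] conditionally, for $P^n$-almost all values of the covariates, or
\item[(ii)] unconditionally, under every covariate law whose small ball probability at $\chi$ lies between $L_\chi(h)/2$ and $2L_\chi(h)$ for all $h>0$.
\end{itemize}
Then, under the law $P$ and for every $r\in\frac12\F$,
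\[
\liminf_{n\to\infty}\Pr\big(\mathrm{length}(I_n')\ge ch_n^\theta\big)\ge1-2\tau.
\]
\end{itemize}
At the curves of Theorem \ref{th:smooth} the same holds with the exponent given there.
\end{theo}

Part (ii) shows that the barrier does not depend on a preference for conditional inference. It applies whenever the assumptions on the design concern only the order of the small ball probability at $\chi$.

\subsection{Unconditional Rates}

Stronger information about the design removes the barrier, provided that the error is averaged over the covariates.

\begin{theo}\label{th:unc}
Assume $A_1$--$A_3$. For $\mu$-almost every $\chi$, every estimator satisfies $\sup_{r\in\F}E(\hat r-r(\chi))^2\ge ch_n^{2\beta}$ for large $n$. An estimator with $\sup_{r\in\F}E(\hat r-r(\chi))^2\le Ch_n^{2\beta}$ exists in each of the following cases.
\begin{itemize}
\item[(a)] $P$ is known.
\item[(b)] $\E=\Hs$, $\mu$ is known, and $p$ is an unknown density with $M^{-1}\le p\le M$. The bound is then uniform in $p$.
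\end{itemize}
\end{theo}

By Chebyshev's inequality, both models admit unconditional confidence intervals of length $O(h_n^\beta)$. The law of the covariates does not involve $r$, yet conditionally valid intervals in the same models need length of order $h_n^\theta$. To match the unconditional length at sample size $n$ they require $\exp(c(\log n)^{\beta/\theta})$ observations, which is more than any power of $n$.

\begin{rem}\rm
The results carry over to the conditional distribution function at a fixed $y$, if it belongs to $\F$ as a function of the curve. For the upper bounds, replace $Y_i$ by $I\{Y_i\le y\}$ and take $\sigma=1/2$. For the lower bounds, compare the success probabilities $1/2$ and $(1+r^*)/2$, where $r^*$ is the functional used in the respective proof.
\end{rem}

\section{The Brownian Case}\label{se:ex}

For Brownian motion, $\alpha=1/2$, $h_n=(\log n)^{-1/2}$ and $a^*=2/3$. The table lists the resulting orders. The third row refers to $L^2[0,1]$, and the other rows hold in $C[0,1]$ as well.

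\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
&$\beta=2$&general $\beta>1$\\\hline
Typical curve, bounded $\sum_i|w_i|$ (lower bound)&$h_n$&$h_n$\\\hline
Typical curve, optimal conditional bias&$h_n^{3/2}$&$h_n^{(\beta+1)/2}$\\\hline
Cameron--Martin curve, optimal conditional bias&$h_n^2$&$h_n^{\min\{\beta,\,2(\beta+1)/3\}}$\\\hline
Typical curve, unconditional minimax error&$h_n^2$&$h_n^\beta$\\\hline
\end{tabular}
\end{center}

\section{Concluding remarks}

Higher order smoothness does reduce the conditional bias in functional regression. At a typical curve, however, each derivative after the first adds only $2\alpha/(2\alpha+1)$ to its order. This determines the length of confidence intervals that do not rely on a model for the covariates.

The results concern rates, and we make no claim about the constants or about efficient computation of $\hat w$. The upper bound in Theorem \ref{th:main} uses only $A_1$ and $A_2$, and therefore holds in every separable Banach space. The lower bound uses smooth bump functions from $\Hs$. We do not know the exact order in spaces such as $L^1[0,1]$, nor at curves rougher than the sample paths.

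\appendix
\section{Appendix: Proofs}

\subsection{Auxiliary results on Gaussian measures}

Let $\|\cdot\|_\mu$ be the Cameron--Martin norm of $\mu$, let $K$ be its closed unit ball, and let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the norms of $L^1(\mu)$ and $L^2(\mu)$. We use the following standard facts \cite{Bog,LS}.
\begin{itemize}
\item A functional $f\in\E^*$ has standard deviation $\sup_{u\in K}f(u)$ under $\mu$.
\item The translate of $\mu$ by $u$ has a $\mu$-density with $L^2(\mu)$ norm $e^{\|u\|_\mu^2/2}$. For symmetric Borel sets $A$, $\mu(u+A)\ge e^{-\|u\|_\mu^2/2}\mu(A)$.
\item Borell's inequality: $\mu(A+sK)\ge\Phi(\Phi^{-1}(\mu(A))+s)$ for closed $A$ and $s\ge0$, where $\Phi$ is the standard normal distribution function.
\end{itemize}
For $T\ge1$ define the open set
\[
U_T=\{x:\ \|x-u\|<RT^{-\alpha}\text{ for some }u\text{ with }\|u\|_\mu<R\sqrt T\},
\]
where $R=1+2\sqrt{2(C_0+1)}$. The following estimates are of a familiar type, and the argument for (b) is that of \cite{KL}.

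\begin{lemma}\label{le:gauss}
Assume $A_2$.
\begin{itemize}
\item[(a)] $\mu(U_T^c)\le e^{-(C_0+1)T}$.
\item[(b)] $U_T$ is covered by at most $e^{CT}$ balls of radius $(R+2)T^{-\alpha}$.
\item[(c)] For $0<\rho\le1$ there is a subspace of dimension at most $C\rho^{-1/\alpha}$ that is within distance $\rho$ of every point of $K$.
\end{itemize}
\end{lemma}

\noindent{\it Proof.} Let $A=\{\|x\|\le T^{-\alpha}\}$, so that $\mu(A)\ge e^{-C_0T}$. Since $\Phi(-\sqrt{2y})\le e^{-y}$, Borell's inequality with $s=2\sqrt{2(C_0+1)T}$ gives (a).

If $m$ points of $R\sqrt TK$ have mutual distances above $2T^{-\alpha}$, the corresponding translates of $A$ are disjoint. Hence $me^{-R^2T/2-C_0T}\le1$, and a maximal family of such points proves (b).

For (c), choose $u_1,u_2,\ldots\in K$, each at distance more than $\rho$ from the span of its predecessors, for as long as possible. Suppose that $m$ steps can be made. By the Hahn--Banach theorem there are functionals $f_j$ of norm one with $f_j(u_j)>\rho$ and $f_j(u_i)=0$ for $i<j$. Evaluation at $u_j$ shows that $f_j-\sum_{i>j}c_if_i$ has standard deviation at least $\rho$ for all coefficients $c_i$. So the conditional variance of $f_j$ given $f_{j+1},\ldots,f_m$ is at least $\rho^2$, and
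\[
\mu(\|x\|\le\rho/e)\le\mu\Big(\max_j|f_j|\le\rho/e\Big)\le e^{-m}.
\]
By $A_2$, $m\le C_0(e/\rho)^{1/\alpha}$. The span at termination has the required property.\hfill$\Box$

\subsection{Construction of the weight functions}

From now on $T$ is a power of $4$, and we write $h=T^{-\alpha}$ and $y_l=2^l\sqrt T$. We distinguish two cases.
\begin{itemize}
\item[(I)] $A_2$ holds and $\chi\in U_{4^i}$ for all large $i$. By Lemma \ref{le:gauss}(a) and the Borel--Cantelli lemma, almost every $\chi$ has this property. Put $\gamma=2\alpha$.
\item[(II)] $A_3$ holds, $\E=\Hs$ and $\|Q_D\chi\|=O(D^{-a})$ with $\alpha\le a\le a^*$. Put $\gamma=2a/(2\alpha+1-2a)$, so that $2\alpha\le\gamma\le4\alpha$.
\end{itemize}

\begin{lemma}\label{le:pop}
In both cases, for all large $T$ and $1\le J\le(\log T)^2$, there is $\omega\in L^2(\mu)$ with
\[
\|\omega\|_1\le C2^J,\qquad\|\omega\|_2\le e^{CT},\qquad
\sup_{r\in\F}\Big|\int\omega r\,d\mu-r(\chi)\Big|\le C(h^\beta+y_J^{-\gamma}).
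\]
\end{lemma}

\noindent{\it Proof.} Both constructions start from a point $x$ and approximations $u_0,\ldots,u_J$ with
\begin{equation}\label{eq:approx}
\|x-u_l\|\le Cy_l^{-\gamma},\qquad\|u_l\|_\mu\le Cy_l.
\end{equation}
Put $v_l=u_l-u_{l-1}$ and $m_\bt=u_0+\sum_{l=1}^J(1-t_l)v_l$, so that $m_{\mathbf 0}=u_J$. Then
\begin{equation}\label{eq:m}
\|v_l\|\le Cy_l^{-\gamma}\le Ch2^{-2\alpha l},\qquad
\sup_{\bt\in[0,1]^J}\|m_\bt-x\|\le Ch,\qquad
\|m_{\bt_b}\|_\mu\le C\sqrt T.
\end{equation}
The last bound holds because at a node at most $k$ of the numbers $1-t_l$ are nonzero, and $1-t_l\le2^{-l}$. We will use Theorem \ref{th:G} with $\delta=T^{-\gamma/2}$. Then $\delta2^{-\gamma l}=y_l^{-\gamma}$, and $\delta J^{1+\gamma}\le1$ for large $T$.

For $f\in\F$, let $f_x$ be its Taylor polynomial of degree $k$ at $x$. It satisfies
\begin{equation}\label{eq:taylor}
\|D^j(f-f_x)(z)\|\le\|z-x\|^{\beta-j},\qquad0\le j\le k.
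\end{equation}

\medskip\noindent{\it Case (I), step 1: extrapolation.} Let $x$ satisfy (\ref{eq:approx}), let $f\in\F$ and put $\pi(\bt)=f_x(m_\bt)$. By (\ref{eq:m}) and (\ref{eq:taylor}), for $\bl$ of length $j\le k$,
\[
|\partial_\bl\pi(\mathbf 1)|\le C\delta^j2^{-\gamma|\bl|},\qquad
\sup_{\mathcal Q}\big|\partial_\bl\big(f(m_\bt)-\pi(\bt)\big)\big|\le Ch^\beta2^{-2\alpha|\bl|}.
\]
Moreover, $|\pi(\mathbf 0)-f(x)|\le C\|u_J-x\|$. Parts (b) and (c) of Theorem \ref{th:G} give
\begin{equation}\label{eq:step1}
\Big|\sum_bg_bf(m_{\bt_b})-f(x)\Big|\le C(h^\beta+y_J^{-\gamma}).
\end{equation}

\medskip\noindent{\it Case (I), step 2: smoothing.} We replace the point evaluations in (\ref{eq:step1}) by averages and remove the resulting error by iterated twicing \cite{SM}. Let
\[
G=\{\|z\|\le h\}\cap\bigcap_{l\ge0}U_{4^lT}.
\]
By $A_2$ and Lemma \ref{le:gauss}(a), $\mu(G)\ge\frac12e^{-C_0T}$ for large $T$. Let $Z_0,\ldots,Z_k$ be independent with law $\mu(\cdot\,|\,G)$, and put $Sr(x)=Er(x+Z_0)$. Then $Sr\in\F$.

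Up to sign, $(I-S)^{k+1}r(\chi)$ is the expectation of a mixed difference of order $k+1$ with increments $Z_0,\ldots,Z_k$. Such a difference is bounded by $\|Z_1\|\cdots\|Z_k\|\,\|Z_0\|^{\beta-k}\le h^\beta$. With $x_i=\chi+Z_1+\ldots+Z_i$ and $c_i=(-1)^i\binom{k+1}{i+1}$, the binomial formula gives
\begin{equation}\label{eq:twice}
\Big|r(\chi)-\sum_{i=0}^kc_iE[Sr(x_i)]\Big|\le h^\beta.
\end{equation}

For large $T$, each of $\chi,Z_1,\ldots,Z_k$ lies in every $U_{4^lT}$. For each of them choose the first admissible $u$ in a fixed dense sequence of the Cameron--Martin space. This choice is measurable. Adding the chosen elements shows that $x_i$ satisfies (\ref{eq:approx}) with a deterministic constant. Let $m_{i,\bt}$ be the corresponding random point, and let $\nu_{i,b}$ be the law of $m_{i,\bt_b}+Z_0$. Applying (\ref{eq:step1}) to $f=Sr$ and $x=x_i$, and using (\ref{eq:twice}), we obtain
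\[
\Big|\sum_{i,b}c_ig_b\int r\,d\nu_{i,b}-r(\chi)\Big|\le C(h^\beta+y_J^{-\gamma}).
\]
If $\|m\|_\mu\le C\sqrt T$, then for every bounded Borel function $\varphi$,
\[
E|\varphi(m+Z_0)|\le\mu(G)^{-1}\int|\varphi(m+z)|\,d\mu(z)\le e^{CT}\|\varphi\|_2.
\]
Since $Z_0$ is independent of $m_{i,\bt_b}$, (\ref{eq:m}) shows that $\nu_{i,b}$ has a $\mu$-density of $L^2(\mu)$ norm at most $e^{CT}$. By Theorem \ref{th:G}(a), the function $\omega=\sum_{i,b}c_ig_b\,d\nu_{i,b}/d\mu$ has the stated properties.

\medskip\noindent{\it Case (II), step 1: the pilot measures.} Here we extrapolate in the covariance as well as in the mean. Summation over dyadic blocks gives
\[
\|\Pi_D\chi\|_\mu\le CD^{\alpha+1/2-a}=CD^{a/\gamma}.
\]
Thus (\ref{eq:approx}) holds with $x=\chi$, $u_l=\Pi_{D_l}\chi$ and $D_l=\lceil y_l^{\gamma/a}\rceil$.

Split the indices into the blocks $[1,4T]$, then $(4^{l-1}T,4^lT]$ for $l=2,\ldots,J$, and finally $(4^JT,\infty)$. Let $\Gamma_1,\ldots,\Gamma_J,\Gamma_\infty$ be the diagonal operators with entries $\min\{\lambda_j,\lambda_T\}$ on the respective block and zero elsewhere. By $A_3$,
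\begin{equation}\label{eq:trace}
\tr\Gamma_l\le Cy_l^{-4\alpha}\le Cy_l^{-\gamma},\qquad\tr\Gamma_\infty\le Cy_J^{-4\alpha}\le Cy_J^{-\gamma}.
\end{equation}
With independent $Z_l\sim\mathcal N(0,\Gamma_l)$, let $\nu_\bt$ be the law of
\[
x_\bt=m_\bt+\sum_{l=1}^J\sqrt{t_l}\,Z_l+Z_\infty.
\]

Fix a node $\bt$, and write the variance of the $j$th coordinate of $\nu_\bt$ as $\rho_j\lambda_j$, where $0<\rho_j\le1$. The measures $\nu_\bt$ and $\mu$ differ in finitely many coordinates. Gaussian integration gives
\[
\Big\|\frac{d\nu_\bt}{d\mu}\Big\|_2^2=\prod_j\big(1-(1-\rho_j)^2\big)^{-1/2}\exp\Big(\frac{\langle m_\bt,e_j\rangle^2}{(2-\rho_j)\lambda_j}\Big).
\]
The exponential factors contribute at most $e^{CT}$ by (\ref{eq:m}). In the first block,
\[
1-(1-\rho_j)^2\ge\rho_j\ge c\min\{1,j/T\}^{2\alpha+1},
\]
so this block contributes at most $e^{CT}$, because $\sum_{j\le T}\log(T/j)\le T$. At most $k$ further blocks have $\rho_j\ne1$. Such a block has at most $4^lT$ indices and $1-\rho_j\le2^{-l}$, so it contributes at most $e^T$. Therefore
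\begin{equation}\label{eq:chi2}
\|d\nu_{\bt_b}/d\mu\|_2\le e^{CT}.
\end{equation}

\medskip\noindent{\it Case (II), step 2: the bias.} Write $\int r\,d\nu_\bt=\pi(\bt)+F(\bt)$, where $\pi(\bt)=Er_\chi(x_\bt)$ and $F(\bt)=E(r-r_\chi)(x_\bt)$.

Equip the continuous polynomials $f$ of degree at most $k$ on $\Hs$ with the norm $\max_j\|D^jf(\chi)\|$. Let $\Delta_lf=\tr(\Gamma_lD^2f)$ and $\partial_vf=Df[v]$, and put
\[
M_l=\tfrac12\Delta_l-\partial_{v_l},\qquad M_\infty=\tfrac12\Delta_\infty-\partial_{\chi-u_J}.
\]
These operators commute and lower the degree. By (\ref{eq:approx}), (\ref{eq:m}) and (\ref{eq:trace}), $\|M_l\|\le Cy_l^{-\gamma}$ and $\|M_\infty\|\le Cy_J^{-\gamma}$. On polynomials, translation by $v$ acts as $e^{\partial_v}$, and averaging over $\sqrt{t_l}Z_l$ acts as $e^{t_l\Delta_l/2}$. Hence
\[
\pi(\bt)=\Big[\exp\Big(M_\infty+\sum_{l=1}^Jt_lM_l\Big)r_\chi\Big](\chi).
\]
So $\pi$ is a polynomial of degree at most $k$. Since the operator norms are summable,
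\[
|\partial_\bl\pi(\mathbf 1)|\le C\delta^j2^{-\gamma|\bl|},\qquad|\pi(\mathbf 0)-r(\chi)|\le Cy_J^{-\gamma}.
\]
Theorem \ref{th:G}(c) yields $|\G\pi-r(\chi)|\le Cy_J^{-\gamma}$.

It remains to treat $F$. On $\mathcal Q$ all $t_l$ are at least $1/2$. For $1\le i\le k$, every fixed moment norm of $\partial_l^ix_\bt$ is therefore at most $Ch2^{-2\alpha l}$. The mixed derivatives of $x_\bt$ vanish, and every fixed moment norm of $x_\bt-\chi$ is at most $Ch$. By the chain rule, $\partial_\bl(r-r_\chi)(x_\bt)$ is a sum of boundedly many terms in which $D^i(r-r_\chi)(x_\bt)$ is applied to $i$ derivatives of $x_\bt$. One of these derivatives belongs to the index $\max\bl$. H\"older's inequality and (\ref{eq:taylor}) give
\[
\sup_{\mathcal Q}|F|\le Ch^\beta,\qquad\sup_{\mathcal Q}|\partial_\bl F|\le Ch^\beta2^{-2\alpha\max\bl}.
\]
These bounds are summable over $\bl$, so $|\G F|\le Ch^\beta$ by Theorem \ref{th:G}(b). Together with (\ref{eq:chi2}) and Theorem \ref{th:G}(a), this proves the lemma for $\omega=\sum_bg_b\,d\nu_{\bt_b}/d\mu$.\hfill$\Box$

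\subsection{Proof of the upper bounds in Theorems \ref{th:main} and \ref{th:smooth}}

Let $P_n$ be the empirical measure of the covariates, and write $Pf=\int f\,dP$.

\begin{lemma}\label{le:emp}
Assume $A_1$ and $A_2$. There is $\epsilon>0$ with the following property. For large $n$ and every $\omega$ with $\|\omega\|_2\le n^\epsilon$, there is a function $\tilde\omega$ such that
\[
P\tilde\omega^2\le n^{1/4},\qquad\sup_{r\in\F}\Big|P(\tilde\omega r)-\int\omega r\,d\mu\Big|\le Cn^{-\epsilon},
\]
and, with probability at least $1-Cn^{-1/8}$,
\[
\sup_{r\in\F}|(P_n-P)(\tilde\omega r)|\le C(1+\|\omega\|_1)h_n^\beta.
\]
\end{lemma}

\noindent{\it Proof.} Put $T_1=c_1\log n$ and $T_2=(\log n)^\beta$. Choose $c_1$ so small that, by Lemma \ref{le:gauss}(b), $U_{T_1}$ splits into at most $n^{1/8}$ Borel cells of diameter at most $Ch_n$. Let
\[
\Omega=U_{T_1}\cap U_{T_2}\cap\{p\ge n^{-1/8}\},\qquad\tilde\omega=1_\Omega\,\omega/p.
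\]
By Lemma \ref{le:gauss}(a), $A_1$ and Markov's inequality, $\mu(\Omega^c)\le Cn^{-4\epsilon}$ for some $\epsilon\in(0,1/16]$. Then $P\tilde\omega^2\le n^{1/8}\|\omega\|_2^2\le n^{1/4}$, and $\int_{\Omega^c}|\omega|\,d\mu\le Cn^{-\epsilon}$ by the Cauchy--Schwarz inequality. This proves the first two claims.

Apply Lemma \ref{le:gauss}(c) with $\rho=h_n^\beta/\sqrt{T_2}$. It yields a subspace $V$, whose dimension is at most a power of $\log n$, and a Borel map $\Pi:U_{T_2}\to V$ with $\|x-\Pi x\|\le Ch_n^\beta$. Let $\mathcal V$ be the space of functions on $\Omega$ that are, on each cell, polynomials of degree at most $k$ in $\Pi x$. For large $n$,
\[
\dim\mathcal V\le n^{1/8}(1+\dim V)^k\le n^{1/4}.
\]
If $z$ is a fixed point of the cell containing $x$, then
\[
|r(x)-r_z(\Pi x)|\le\|x-\Pi x\|+\|\Pi x-z\|^\beta\le Ch_n^\beta.
\]
Hence every $r\in\F$ is uniformly within $Ch_n^\beta$ on $\Omega$ of some $v\in\mathcal V$ with $|v|\le2$. It follows that
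\[
\sup_{r\in\F}|(P_n-P)(\tilde\omega r)|\le Ch_n^\beta(P_n+P)|\tilde\omega|+W,\qquad
W=\sup_{v\in\mathcal V,\,|v|\le2}|(P_n-P)(\tilde\omega v)|.
\]
Here $P|\tilde\omega|\le\|\omega\|_1$, and $P_n|\tilde\omega|\le\|\omega\|_1+1$ with probability at least $1-n^{-3/4}$.

The vectors $(\tilde\omega(\X_i)v(\X_i))_{i\le n}$ lie in a subspace of $\mathbb R^n$ of dimension at most $n^{1/4}$ and have Euclidean length at most $2(nP_n\tilde\omega^2)^{1/2}$. The projection of a vector of independent signs onto this subspace has expected length at most $n^{1/8}$. Symmetrisation gives
\[
EW\le\frac2n\cdot n^{1/8}\cdot2n^{5/8}=4n^{-1/4}.
\]
Thus $W\le n^{-1/8}\le h_n^\beta$ with probability at least $1-4n^{-1/8}$.\hfill$\Box$

\medskip
Now choose a power of four $T\asymp\log n$ so small that the bound $e^{CT}$ in Lemma \ref{le:pop} is at most $n^\epsilon$. Then $h\asymp h_n$. Define
\begin{equation}\label{eq:w}
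w_i=\tilde\omega(\X_i)/n.
\end{equation}
We have $E\sum_iw_i^2\le n^{-3/4}$, so $\sum_iw_i^2\le n^{-1/2}$ with probability tending to one. By Lemmas \ref{le:pop} and \ref{le:emp}, again with probability tending to one,
\[
\bias(w)\le C\big(2^JT^{-\alpha\beta}+(2^J\sqrt T)^{-\gamma}\big).
\]
Choose $J$ as in Section \ref{se:choice}. We have $\gamma/(1+\gamma)=2a/(2\alpha+1)$, with $a=\alpha$ in case (I). So (\ref{eq:bal}) equals $h^\beta+h^{a\theta/\alpha}$, which proves both upper bounds.\hfill$\Box$

\subsection{Proof of the lower bounds and of Proposition \ref{pr:l1}}\label{se:lower}

For later use we allow $\X_1,\ldots,\X_n$ to be i.i.d.\ from any law $P^\circ\le2P$, which may depend on $n$. By $A_1$ and H\"older's inequality, $P^\circ(A)\le C\mu(A)^{q/(1+q)}$. With $y=\lceil3(1+1/q)\log n\rceil$ we therefore have
\begin{equation}\label{eq:transfer}
\mu(A)\le2e^{-y}\quad\Longrightarrow\quad P^\circ(A)\le Cn^{-3}.
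\end{equation}

\medskip\noindent{\it Step 1: the curves are separated.} Under $\mu$, the first $y$ coordinates have a joint density bounded by $(2\pi\lambda_y)^{-y/2}$. A ball of radius $\rho$ in $\mathbb R^y$ has volume at most $(2\pi e\rho^2/y)^{y/2}$. Take $\rho^2=e^{-3}y\lambda_y$, so that $\rho\asymp h_n$. Then every $\Hs$-ball of radius $\rho$ has $\mu$-measure at most $e^{-y}$. By (\ref{eq:transfer}) and a union bound, with probability tending to one the points $\chi,\X_1,\ldots,\X_n$ have mutual $\Hs$-distances greater than $\rho$.

\medskip\noindent{\it Step 2: small values at the data can be removed.} Fix a smooth function $\psi$ with $\psi(0)=1$ and $\psi=0$ on $[1/9,\infty)$. Put $\psi_z(x)=\psi(\|x-z\|_\Hs^2/\rho^2)$. On the event of step 1, the supports of the $\psi_{\X_i}$ are separated and do not contain $\chi$. If $|a_i|\le Ch_n^\beta$, the $j$th derivative of $\sum_ia_i\psi_{\X_i}$ is bounded by $C\rho^{\beta-j}$ for $0\le j\le k+1$. Treating distances below and above $\rho$ separately shows that this sum belongs to $C\F$.

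Consequently, if $f\in C\F$ satisfies
\begin{equation}\label{eq:small}
\max_i|f(\X_i)|\le Ch_n^\beta,
\end{equation}
then for a suitable sign and a small constant $c$, the functional
\[
r^*=\pm c\Big(f-\sum_if(\X_i)\psi_{\X_i}\Big)
\]
lies in $\F$, vanishes at all $\X_i$ and has $r^*(\chi)=c|f(\chi)|$. We use three choices of $f$. The first is $f_0=\rho^\beta\psi_\chi$, which gives $r^*(\chi)\ge ch_n^\beta$ at every $\chi$.

\medskip\noindent{\it Step 3: tails of typical curves.} Let $s_D=\sum_{j>D}\lambda_j\asymp D^{-2\alpha}$. For independent standard normal $\xi_j$ and summable $a_j\ge0$, Lemma 1 of \cite{LM} gives
\[
\Big|\sum_ja_j(\xi_j^2-1)\Big|\le2\Big(z\sum_ja_j^2\Big)^{1/2}+2z\max_ja_j
\]
with probability at least $1-2e^{-z}$. Hence
\begin{equation}\label{eq:LM}
\mu\Big(\big|\|Q_Dx\|_\Hs^2-s_D\big|>C(\sqrt{zD}+z)D^{-2\alpha-1}\Big)\le2e^{-z}.
\end{equation}
Taking $z=\sqrt D$ and using the Borel--Cantelli lemma, we find that $\|Q_D\chi\|_\Hs\asymp D^{-\alpha}$ for almost every $\chi$.

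\medskip\noindent{\it Step 4: a linear obstruction.} Suppose that $\|Q_D\chi\|_\Hs\asymp D^{-a}$. Put
\[
f_1(x)=\sin\langle v,x\rangle_\Hs,\qquad v=Q_D\chi/\|Q_D\chi\|_\Hs.
\]
Then $f_1\in2\F$. Under $\mu$, the variable $\langle v,x\rangle_\Hs$ is centred normal with variance at most $\lambda_D$. By (\ref{eq:transfer}), for any deterministic $D=D_n\to\infty$ and with probability tending to one,
\begin{equation}\label{eq:f1}
\max_i|f_1(\X_i)|\le C\sqrt{\log n}\,D^{-\alpha-1/2},\qquad f_1(\chi)\ge cD^{-a}.
\end{equation}
For $D=\lceil(\log n)^\theta\rceil$, condition (\ref{eq:small}) holds and $f_1(\chi)\ge ch_n^{a\theta/\alpha}$. With step 3 this proves Theorem \ref{th:main}(a). Together with $f_0$ it proves the lower bound of Theorem \ref{th:smooth} for $a<a^*$.

For Proposition \ref{pr:l1}, take $a=\alpha$ and $D=\lceil A\Lambda_n^2\log n\rceil$. By (\ref{eq:f1}),
\[
2\bias(w)\ge f_1(\chi)-\Lambda_n\max_i|f_1(\X_i)|\ge(c-CA^{-1/2})D^{-\alpha}.
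\]
A large constant $A$ gives the assertion.

\medskip\noindent{\it Step 5: a quadratic obstruction.} Let $a=a^*$. If $\beta\le2$, the claimed exponent is $\beta$ and $f_0$ suffices. If $\beta>2$, put
\[
D=\big\lceil(\log n)^{(2\alpha\beta+1)/(4\alpha+1)}\big\rceil\ge\log n,\qquad f_2(x)=\zeta(\|Q_Dx\|^2)-s_D,
\]
where $\zeta$ is smooth, has compact support and equals the identity on $[0,1]$. Then $f_2\in C\F$. By (\ref{eq:LM}) with $z=y$ and by (\ref{eq:transfer}), with probability tending to one,
\[
\max_i|f_2(\X_i)|\le C\sqrt{\log n}\,D^{-2\alpha-1/2}\le Ch_n^\beta.
\]
Since $a^*>\alpha$, we have $\|Q_D\chi\|^2=o(s_D)$. Therefore $|f_2(\chi)|\ge cD^{-2\alpha}\asymp h_n^{a^*\theta/\alpha}$, and step 2 completes the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{th:ci}}

The coverage of $I_n$ follows from Chebyshev's inequality for $\sum_i\hat w_i\varepsilon_i$, given the covariates. Comparing $\hat w$ with the weights of Theorem \ref{th:main}(b) proves (a).

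For (b)(i), condition on covariates for which Theorem \ref{th:main}(a) holds. The functionals $r$ and $r+r^*/2$ belong to $\F$ and give the same conditional law of the responses. So $I_n'$ contains both of their values at $\chi$ with conditional probability at least $1-2\tau$, and the claim follows.

For (b)(ii) we use the resampling argument of \cite{Bar}, adapted to preserve the small ball probability. Let $h_0=\inf\{h:L_\chi(h)\ge n^{-2}\}$, and let $B_0$ be the open ball of radius $h_0$ around $\chi$. Then $P(B_0)\le n^{-2}\le L_\chi(h_0)$. Draw $N=n^5$ independent curves $Z_1,\ldots,Z_N$ from $P(\cdot\,|\,B_0^c)\le2P$, and define
\[
P'=P(\,\cdot\cap B_0)+\frac{P(B_0^c)}N\sum_{j=1}^N\delta_{Z_j}.
\]
The small ball probabilities of $P$ and $P'$ at $\chi$ agree for $h<h_0$. By the Dvoretzky--Kiefer--Wolfowitz inequality, they differ uniformly in $h$ by $O_P(N^{-1/2})=o_P(n^{-2})$. So $P'$ is admissible in (ii) with probability tending to one.

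By Section \ref{se:lower}, with probability tending to one there is $r^*\in\F$ that vanishes at all $Z_j$ and satisfies $r^*(\chi)\ge ch_N^\theta=c5^{-\alpha\theta}h_n^\theta$. Fix $Z_1,\ldots,Z_N$ with both properties. Under $P'$, the samples generated by $r$ and by $r+r^*/2$ can be coupled so that they agree unless a covariate falls in $B_0$. That event has probability at most $1/n$. Hence, under $P'$ and $r$, the length of $I_n'$ is at least $r^*(\chi)/2$ with probability at least $1-2\tau-1/n$.

Finally, average over $Z_1,\ldots,Z_N$. A sample of size $n$ from $P'$ can be coupled with an i.i.d.\ sample from $P$ so that they agree unless some index $j$ is drawn twice. This has probability at most $n^2/N\to0$, which proves (b)(ii). Using Theorem \ref{th:smooth} in place of Theorem \ref{th:main} gives the last assertion.\hfill$\Box$

\subsection{Proof of Theorem \ref{th:unc}}

The lower bound is the usual two point argument, as in \cite{Mas}. The deterministic functionals $\pm c\rho^\beta\psi_\chi$ of Section \ref{se:lower} lie in $\F$ and vanish at all covariates with probability tending to one. Their values at $\chi$ differ by a multiple of $h_n^\beta$.

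For the upper bounds, let $T$ be a power of four of the order of a small multiple of $\log n$. Take $\gamma=2\alpha$ and $2^J\asymp T^{(\beta-1)/2}$, so that $y_J^{-\gamma}\asymp h^\beta$.

\medskip\noindent{\it Part (a).} Use the weights (\ref{eq:w}) from case (I). By Lemma \ref{le:pop} and the first two claims of Lemma \ref{le:emp}, the estimator $\sum_iw_iY_i$ has unconditional bias at most $Ch_n^\beta$ and variance at most $(1+\sigma^2)n^{-3/4}$.

\medskip\noindent{\it Part (b).} By step 3 of Section \ref{se:lower}, almost every $\chi$ falls under case (II) with $a=\alpha$. Thus
\[
\Big|\sum_bg_b\int r\,d\nu_{\bt_b}-r(\chi)\Big|\le Ch^\beta,\qquad\sum_b|g_b|\le CT^{(\beta-1)/2}.
\]
By Minkowski's inequality it suffices to estimate each integral with root mean squared error at most $C\eta$, where $\eta=h^\beta T^{-\beta/2}$. Fix a node and write $\nu=\nu_{\bt_b}=\mathcal N(m,\Gamma)$. Here $\Gamma$ is diagonal, $\|\Gamma\|\le\lambda_T\le Ch^2/T$ and $\tr\Gamma\le Ch^2$.

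We first approximate $r$ by a polynomial in $L^2(\nu)$. Let $D=\lceil\eta^{-1/\alpha}\rceil$. Since $r$ is Lipschitz, replacing $r(x)$ by $r(m+\Pi_D(x-m))$ causes an $L^2(\nu)$ error of at most $C\eta$. For a standard normal vector $\xi$ in the span of $e_1,\ldots,e_D$, let $f(\xi)=r(m+\Gamma^{1/2}\xi)$, and let $f=\sum_if_i$ be its Hermite expansion by total degree.

For a $k$-linear form $A$, Bessel's inequality in the last argument gives
\[
\|A[\Gamma^{1/2}\cdot,\ldots,\Gamma^{1/2}\cdot]\|_{HS}^2\le\|\Gamma\|(\tr\Gamma)^{k-1}\|A\|^2.
\]
Put $d=\lceil T^{1-1/\beta}\rceil$, and let $\xi'$ be a jointly Gaussian copy of $\xi$ with coordinatewise correlation $1-1/d$. The H\"older condition and Jensen's inequality yield
\[
E\|D^kf(\xi)-D^kf(\xi')\|_{HS}^2\le\|\Gamma\|(\tr\Gamma)^{k-1}(2\tr\Gamma/d)^{\beta-k}\le CT^{-1}h^{2\beta}d^{k-\beta}.
\]
By Mehler's formula, the left side equals
\[
2\sum_{i\ge k}\frac{i!}{(i-k)!}\big(1-(1-1/d)^{i-k}\big)Ef_i^2\ \ge\ d^k\sum_{i\ge d+k}Ef_i^2.
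\]
So $\sum_{i\ge d+k}Ef_i^2\le CT^{-1}h^{2\beta}d^{-\beta}\le C\eta^2$. Hence $r$ is within $C\eta$ in $L^2(\nu)$ of the space $\mathcal P$ of polynomials of degree at most $d+k$ in $\Pi_Dx$. Its dimension satisfies
\[
\dim\mathcal P\le(D+1)^{d+k}=\exp\big(O(T^{1-1/\beta}\log T)\big)=n^{o(1)}.
\]

Next we fit such a polynomial without knowing $p$. Let $\varphi=d\nu/d\mu$. By (\ref{eq:chi2}) we may choose $T$ so that $\|\varphi\|_2\le n^{1/16}$. Then $\bar\varphi=\min\{\varphi,n^{1/4}\}$ satisfies $\int(\varphi-\bar\varphi)\,d\mu\le n^{-1/8}$. Retain each observation independently with probability $n^{-1/4}\bar\varphi(\X_i)$. Except with exponentially small probability, the number $n'$ of retained observations is at least $n^{1/2}$. Given $n'$, they are i.i.d.\ with covariate law $\tilde P$ proportional to $\bar\varphi p\,d\mu$. The bounds on $p$ give
\[
\tilde P\le2M^2\nu,\qquad\bar\varphi\,d\mu\le M^2\,d\tilde P.
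\]

Let $\tilde r$ be the least squares fit from $\mathcal P$ to the retained data, truncated to $[-1,1]$, with $\tilde r=0$ if $n'=0$. For a regression function bounded by one and bounded conditional variance, Theorem 11.3 of \cite{GKKW} gives
\[
E\big[\|\tilde r-r\|_{L^2(\tilde P)}^2\,\big|\,n'\big]\le C\frac{(1+\log n')\dim\mathcal P}{n'}+C\inf_{v\in\mathcal P}\|v-r\|_{L^2(\tilde P)}^2.
\]
That theorem is stated for Euclidean covariates. We apply it to $\Pi_D\X$. The corresponding regression function is the $L^2(\tilde P)$ projection of $r$ onto the functions of $\Pi_Dx$, so its squared distance to $r$ is bounded by the same infimum.

Combining these bounds, we obtain
\[
E\|\tilde r-r\|_{L^2(\nu)}^2\le C(\eta^2+n^{-1/8})\le C\eta^2,
\]
uniformly in $r$, $p$ and the node. Thus $\int\tilde r\,d\nu$, which does not involve $p$, estimates $\int r\,d\nu$ with the required accuracy. Averaging over the auxiliary randomisation does not increase the risk.\hfill$\Box$

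\end{document}
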